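# The Exact Rate of Length Generalization for Multi-Head Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a multi-head softmax attention layer trained on $N$ noisy examples of length $T$ can predict on longer sequences. The number of heads is arbitrary, and only the total norm of the value matrices is penalized. For every $T\ge3$, the regularized estimator has error at most $N^{-\alpha/2+o(1)}$, uniformly over bounded sequences of length at most $L$. The exponent $\alpha$ is an explicit harmonic measure that does not depend on the token dimension. No estimator has a better exponent when $L=\infty$, or when the logit range $B$ is at least $2\log L+2\pi$. For finite $L$ and large $B$, the exponent tends to
$$\frac{\arctan(\pi/\log(L-1))}{\arctan(\pi/\log(T-1))}\approx\frac{\log T}{\log L}.$$
For all lengths at once, it is of order $\min\{1,\log T/B\}$. Thus three tokens suffice to learn every length at a polynomial rate, whereas two tokens do not even identify the layer.

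## 1 INTRODUCTION

Attention layers are routinely applied to sequences longer than those they were trained on. The same weights define a predictor at every length, but the data constrain that predictor at the training length only. Two layers may be almost indistinguishable on short inputs and very different on long ones. We ask how large this discrepancy can be, and how much data it takes to remove it.

**Related work.** Tadipatri et al. (2025) treat multi-head attention as a parallel positively homogeneous network, following the convex relaxation of Haeffele and Vidal (2017). Their generalization bound grows with the number of heads but not with the number of tokens, and they suggest that this helps explain performance on longer inputs. Edelman et al. (2022), Trauger and Tewari (2024) and Furuya et al. (2026) also obtain capacity bounds with little or no dependence on length. A capacity bound compares empirical and population risk under one distribution. By itself, it says nothing about a length that was never sampled.

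A second line of work studies unseen lengths directly. Ahuja and Mansouri (2024) prove exact identification at zero population loss for several restricted architectures. Huang et al. (2025) and Chen et al. (2025) analyze idealized learners that see all inputs up to a sufficient length. The closest work is Izzo et al. (2025), who bound the training length needed for a given accuracy by simulating long inputs with shorter ones. Their models include discrete tokens and a second layer, which ours does not. To our knowledge, no earlier result gives the optimal dependence on the sample size when the training length stays fixed.

Our methods have classical sources. Minimax rates are linked to moduli of continuity by Donoho and Liu (1991). Harmonic measure governs stable analytic continuation (see Trefethen, 2020), and Polyanskiy et al. (2017) use related complex analysis to find sharp rates in population recovery. We also use the plane-wave decomposition of John (1955).

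**Paper contributions.** We prove three results, for both fixed-query attention and self-attention.

- An error $\varepsilon$ at length $T\ge3$ becomes at most $\varepsilon^{\alpha-o(1)}$ at length $L$, for any number of heads. The exponent is attained in the two regimes named in the abstract.
- The estimator of Tadipatri et al. (2025) achieves the corresponding rate at every width, and in those regimes the rate is minimax optimal.
- The shortest training length that allows length generalization is exactly three.

The exponent comes from the complex zeros of the softmax denominator. A sum of $T$ real exponentials has no zero within the angle $\arctan(\pi/\log(T-1))$ of the real axis. Longer sequences have zeros closer to that axis, and these detect combinations of heads that short sequences barely see.

**Outline.** §2 describes the model. §3 relates errors at different lengths, and §4 gives the statistical rates. §5 specializes them. All proofs are in the supplementary material.

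**Notation.** We write $\angle\zeta\in[0,\pi/2]$ for the angle between $\zeta\in\mathbb C\setminus\{0\}$ and the real line. The norms $\|\cdot\|_\mu$ and $\|\cdot\|_N$ are the population and empirical $L^2$ norms. Throughout, $\eta>0$ is arbitrarily small. Constants $C,c>0$ may depend on $\eta$ and on the fixed quantities $d,m,T,L,B,\mu,\sigma,\gamma,\lambda_0$ introduced below. They never depend on $N$, on $\varepsilon$, or on the number of heads.

## 2 PROBLEM FORMULATION

A sequence of length $\ell$ is a matrix $X=(x_1,\dots,x_\ell)\in\mathbb R^{d\times\ell}$. A head with parameters $W=(V,A,z)\in\mathbb R^{m\times d}\times\mathbb R^{d\times d}\times\mathbb R^d$ computes
$$\phi(W)(X)=VX\,\mathrm{softmax}\big(X^\top(Ax_\ell+z)\big).$$
The case $A=0$ is the *fixed-query* model of Tadipatri et al. (2025). The case $z=0$ is *self-attention*, read at the last token.

A *layer* is a finite sum $f=\sum_{j=1}^R\phi(W_j)$, and its total value norm is $\Theta=\sum_j\|V_j\|_F$. For $L\in\{T,T+1,\dots,\infty\}$, we measure test error by
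$$\|f\|_{\le L}:=\sup\big\{\|f(X)\|:\ X\text{ has length at most }L,\ \|x_t\|\le\tfrac12\text{ for all }t\big\}.$$
The radius $1/2$ is a choice of units.

**Assumption 1 (Logit Range).** Every head satisfies $\|Aq+z\|\le B$ for all $\|q\|\le1/2$.

Two logits of a test sequence then differ by at most $B$. We write $\mathcal F(\gamma)$ for the set of such layers with $\Theta\le\gamma$ and any number of heads.

**Assumption 2 (Data Model).** The inputs $X_1,\dots,X_N\in\mathbb R^{d\times T}$ are i.i.d. from a law $\mu$ with finite moments of all orders. Its density is bounded below by a positive constant on each compact set. The labels are $Y_i=f^*(X_i)+\xi_i$, where $f^*=\sum_j\phi(W_j^*)\in\mathcal F(\gamma)$ and the noise $\xi_i\sim\mathcal N(0,\sigma^2I_m)$ is independent, with $\sigma,\gamma>0$.

This covers Gaussian tokens. Tokens within a sequence may be dependent.

The training objective is
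$$\mathsf{NC}(\{W_j\})=\frac1{2N}\sum_{i=1}^N\|Y_i-f(X_i)\|^2+\lambda\sum_j\|V_j\|_F,\qquad\lambda=\frac{\lambda_0}N,$$
for a fixed $\lambda_0>0$. For a trained layer $\hat f$, we define its *optimization error* and its *polar* by
$$\Delta:=\big[\mathsf{NC}(\{\hat W_j\})-\mathsf{NC}(\{W_j^*\})\big]_+,\qquad \Omega^\circ:=\frac1\lambda\sup_{W:\ \|V\|_F\le1}\langle Y-\hat f,\phi(W)\rangle_N.$$

## 3 TRANSFER BOUNDS ACROSS LENGTHS

We first define the exponent. For $\ell\ge3$, put
$$\zeta_\ell:=\log(\ell-1)+i\pi,\qquad\theta_\ell:=\arg\zeta_\ell=\arctan\frac{\pi}{\log(\ell-1)},\qquad\theta_\infty:=0.$$
Fix $T\ge3$, and let $D:=\{|\arg\zeta|<\theta_T\}\setminus(0,B]$. With principal branches, the function
$$H(\zeta):=\frac2\pi\arccos\Big[(B/\zeta)^{\pi/(2\theta_T)}\Big]$$
maps $D$ conformally onto the strip $0<\operatorname{Re}H<1$.

Its real part $h:=\operatorname{Re}H$ tends to $0$ on the slit $(0,B]$. It tends to $1$ on the two boundary rays and at infinity. We extend $h$ continuously to $\mathbb C\setminus\{0\}$ by setting $h(-\zeta)=h(\zeta)$, and $h=1$ where $\angle\zeta\ge\theta_T$. The exponent is
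$$\alpha=\alpha(T,L,B):=\min_{0\le u\le\log(L-1)}h(u+i\pi).\tag{1}$$

**Proposition 1 (Size of the Exponent).** *Let $3\le T\le L\le\infty$.*

1. *We have $\alpha>0$ and $\theta_L/\theta_T\le\alpha\le1$. Moreover, $\alpha<1$ exactly when $L>T$.*
2. *If $L<\infty$ and $B\ge2|\zeta_L|$, then $\alpha=h(\zeta_L)$. This tends to $\theta_L/\theta_T$ as $B\to\infty$.*
3. *Up to absolute constant factors, $\alpha$ equals $\min\{1,\ \log T/\min(B,\log L)\}$.*

Our lower bounds use the condition
$$L=\infty,\qquad\text{or}\qquad T<L<\infty\ \text{ and }\ B\ge2|\zeta_L|.\tag{2}$$
The last inequality holds whenever $B\ge2\log L+2\pi$. A head needs a logit range of order $\log L$ in any case if it is to single out one token among $L$.

**Theorem 1 (Transfer Across Lengths).** *Let $3\le T\le L\le\infty$ and $\varepsilon\in(0,1]$, and let $\mu$ be as in Assumption 2.*

1. *Every $g\in\mathcal F(1)$ with $\|g\|_\mu\le\varepsilon$ satisfies $\|g\|_{\le L}\le C\varepsilon^{\alpha-\eta}$.*
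2. *Under (2), some $g\in\mathcal F(1)$ with at most $C\varepsilon^{-\eta}$ heads satisfies $\|g\|_\mu\le\varepsilon$ and $\|g\|_{\le L}\ge c\varepsilon^{\alpha+\eta}$. It can be chosen in the fixed-query model or in the self-attention model.*

The requirement $T\ge3$ cannot be dropped.

**Proposition 2 (Two Tokens Do Not Suffice).** *In either model, and for every $B>0$, some three-head layer vanishes on all sequences of length at most two and has $\|g\|_{\le3}>0$. Hence no estimator is consistent at length three when $T\le2$.*

## 4 STATISTICAL BOUNDS

We now combine the transfer bound with an estimate at the training length.

**Theorem 2 (Master Theorem).** *Suppose Assumptions 1–2 hold and $3\le T\le L\le\infty$.*

1. *With probability at least $1-C/N$, every layer $\hat f$, of any width, satisfies*
$$\|\hat f-f^*\|_{\le L}\le C\,(1+N\Delta)\,N^{-\alpha/2+\eta}.$$
*At a stationary point of $\mathsf{NC}$, we have $N\Delta\le\lambda_0\gamma\,[\Omega^\circ-1]_+$.*
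2. *Under (2), for every estimator $\tilde f$ there is a teacher $f^*\in\mathcal F(\gamma)$ with at most $CN^\eta$ heads such that*
$$\mathbb P\big(\|\tilde f-f^*\|_{\le L}\ge cN^{-\alpha/2-\eta}\big)\ge\tfrac14.$$
*The teacher can be chosen in either model.*

**Remarks:** Under (2), the minimax rate is therefore $N^{-\alpha/2+o(1)}$. It is attained by every stationary point with bounded polar, and by every layer whose objective is within $1/N$ of the infimum over all widths. The estimator does not need to know $L$.

At $L=T$ we have $\alpha=1$, so the uniform error is $N^{-1/2+o(1)}$ or smaller. The slower rate for $L>T$ is therefore caused by length, and not by the use of a uniform norm.

## 5 APPLICATIONS

**Gaussian tokens at any temperature:** Tadipatri et al. (2025) use i.i.d. Gaussian tokens and a fixed temperature. In that setting, the exponent that holds on all bounded test sets depends on the two lengths alone.

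**Corollary 1 (Gaussian Tokens).** *Let the tokens be i.i.d. nondegenerate Gaussian vectors. Let $B>0$ be arbitrary, and let $3\le T<L<\infty$.*

1. *Fix any bounded set of length-$L$ sequences. With probability at least $1-C/N$, every layer with $\Delta\le1/N$ has error at most $CN^{-\theta_L/(2\theta_T)+\eta}$ on that set. Here $C$ also depends on the set.*
2. *There is a bounded set on which every estimator, for some teacher, has error at least $cN^{-\theta_L/(2\theta_T)-\eta}$ with probability at least $1/4$. The same lower bound holds for the root-mean-square error on Gaussian sequences of length $L$.*

*Table 1: Optimal decay of the squared error on bounded test sets, up to $N^{o(1)}$.*

| Training length $T$ | Test length $L$ | Squared error |
|---|---|---|
| $2$ | $3$ | does not vanish |
| $3$ | $4$ | $N^{-0.91}$ |
| $3$ | $10^3$ | $N^{-0.32}$ |
| $10^3$ | $2\cdot10^3$ | $N^{-0.92}$ |
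| $10^3$ | $10^6$ | $N^{-0.52}$ |

**Remarks:** For large $T$, extrapolating to length $T^k$ raises the required sample size to approximately the power $k$. A length-independent bound at the training length thus does not carry over to longer inputs, even on average over Gaussian tokens.

**All lengths at once:** When the test tokens stay in a fixed ball, the loss stops growing once $\log L$ is of order $B$.

**Corollary 2 (Unbounded Test Length).** *Let $T\ge3$. To achieve $\|\tilde f-f^*\|_{\le\infty}\le\varepsilon$ with probability $4/5$ for every $f^*\in\mathcal F(\gamma)$, the necessary and sufficient sample size as $\varepsilon\to0$ is*
$$N=\varepsilon^{-2/\alpha(T,\infty,B)+o(1)}.$$
*Up to absolute constant factors, $1/\alpha(T,\infty,B)$ equals $1+B/\log T$.*

**Remarks:** The training length need not grow with the accuracy, the test length, the dimension or the number of heads.

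## 6 CONCLUSIONS

One softmax attention layer generalizes from three tokens to every length, and the cost of doing so is given by the exponent (1). Penalizing the value norms attains this exponent at any width.

The results have limits. We have not tracked the constants, which may be very large in $d$ and $T$. Sharpness of the exact exponent is proved only under (2). The upper bound uses a token law with full support, so it does not cover a finite vocabulary. Positional encodings and deeper networks are left open.

# Supplementary Materials

Appendices A, B and C prove the results of §3, §4 and §5. Appendix D collects standard tools. Since $\eta$ is arbitrary, it suffices to prove each bound with a fixed multiple of $\eta$ in place of $\eta$.

## A TRANSFER BOUNDS ACROSS LENGTHS

We use the regions
$$\mathcal S:=\{\angle\zeta\ge\theta_T\}\cup\{0\},\qquad\mathcal U:=\{|\operatorname{Im}\zeta|<\pi\}\cup\{\angle\zeta<\theta_L\}.$$
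The upper bound has two ingredients. Small training error makes a Cauchy transform of the heads small on $\mathcal S$. The output on a test sequence is, up to a negligible error, an integral of such transforms along a contour near $\partial\mathcal U$.

### A.1 Zeros of the Softmax Denominator

**Lemma 1 (Zero-Free Sector).** *Let $\ell\ge3$ and $0<\theta<\theta_\ell$. There is $c>0$ such that, for any real numbers $y_1,\dots,y_n$ with $n\le\ell$,*
$$\Big|\sum_te^{y_t\zeta}\Big|\ge c\max_t|e^{y_t\zeta}|\qquad\text{whenever }\angle\zeta\le\theta.$$

*Proof.* The case of real $\zeta$ is clear. By changing signs, conjugating and rescaling, we may assume $\zeta=1+i\tau$ with $0<\tau\le\tan\theta$. After division by its largest term, the sum is $Z=1+\sum_{t\ge2}e^{-u_t\zeta}$ with $u_t\ge0$.

The function $e^{-u}(\cos\tau u+\tau^{-1}\sin\tau u)$ has derivative $-(\tau+\tau^{-1})e^{-u}\sin\tau u$. Its minimum over $u\ge0$ is therefore $-e^{-\pi/\tau}$. Hence
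$$\operatorname{Re}Z-\tau^{-1}\operatorname{Im}Z\ \ge\ 1-(\ell-1)e^{-\pi/\tan\theta}\ >\ 0.$$
This bounds $|Z|$ from below uniformly for $\tau\ge\pi/(2\log2\ell)$. For smaller $\tau$, we use $\operatorname{Re}Z\ge1-\ell e^{-\pi/(2\tau)}\ge1/2$. ∎

The angle is optimal, because $e^\zeta+\ell-1$ vanishes at $\zeta_\ell$.

### A.2 Proof of Proposition 1

Put $\beta=\pi/(2\theta_T)>1$ and $v=(\zeta/B)^{2\beta}$. On $D$, with the principal square root,
$$H'(\zeta)=\frac1{\theta_T\,\zeta\sqrt{v-1}}.\tag{3}$$
Thus $\operatorname{Re}(\zeta H')>0$, so $h$ is nondecreasing along rays from the origin. As $\zeta\to0$ along a ray in $D$, the formula for $H$ gives $h\to\angle\zeta/\theta_T$. Consequently,
$$h(\zeta)\ge\min\{1,\angle\zeta/\theta_T\},\qquad\alpha=\min_{\zeta\notin\mathcal U}h(\zeta).\tag{4}$$
For the second identity, move $\zeta$ radially inward until $|\operatorname{Im}\zeta|=\pi$.

*Item 1.* Use (4) and the fact that $0<h<1$ on $D$. The set of points in (1) meets $D$ exactly when $L>T$. For $L=\infty$, the minimum is attained because $h\to1$ at infinity.

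*Item 2.* Let $\varphi=\arg\zeta\in(0,\theta_T)$ and $|\zeta|\le B/2$. Then $\sqrt{v-1}=i\sqrt{1-v}$, and
$$0\le-\arg(1-v)\le\frac{2\beta\varphi}{4^\beta-1}\le\frac{2\varphi}3.$$
By (3), $\arg H'\in(-\pi,-\pi/2)$. So $h(u+i\pi)$ is nonincreasing in $u\ge0$ as long as $|u+i\pi|\le B/2$, which gives $\alpha=h(\zeta_L)$. Since $h$ depends only on $\zeta/B$, the limit as $B\to\infty$ is the radial limit computed above.

*Item 3.* Note that $1/\theta_\ell$ is comparable to $\log\ell$. For $u\le2B$, (4) gives $h(u+i\pi)\ge\min\{1,\theta_T^{-1}\arctan(\pi/2B)\}$. For $u\ge2B$, the inequality $\operatorname{Re}\arccos w\ge\arccos|w|$, valid for $|w|\le1$, gives $h\ge2/3$. Together with item 1, this proves the lower estimate.

The upper estimate is trivial for $B<8$. For $B\ge8$, take $u=\min\{B/4,\log(L-1)\}$. Integrate (3) upward from $u$, stopping at $u+i\pi$ or at the boundary ray. On this path $|v|\le1/4$, so $h(u+i\pi)\le2\pi/(\theta_Tu)$. ∎

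### A.3 Inversion in One Dimension

Let $\nu$ be a real signed measure on $[-B,B]$ of total variation at most one. Write $J[p]:=\int p'(t)\,d\nu(t)$, and define
$$\kappa(u):=\frac{u(u-\bar\zeta_T)}{e^u+T-1},\qquad F(s):=J[\kappa(st)],\qquad K(\zeta):=J\Big[\frac1{\zeta-t}\Big].$$
Section A.5 shows that $F$ can be read from sequences of length $T$. The numerator of $\kappa$ cancels one of the two nearest poles, so that the other one dominates. Our hypothesis will be
$$|F(s)|\le\varepsilon\le1\qquad\text{for all }s\in[-S,S].\tag{5}$$

**Lemma 2 (Inversion).** *For every $\eta,\rho\in(0,1)$, there are $S,C$ such that (5) implies $|K(\zeta)|\le C\varepsilon^{1-\eta}$ for all $\zeta\in\mathcal S$ with $|\zeta|\ge\rho$.*

*Proof.* **The poles.** Let $\omega_j=\zeta_T+2\pi ij$ for $j\in\mathbb Z$. The residue of $\kappa$ at $\omega_j$ is $r_j=-\omega_j(\omega_j-\bar\zeta_T)/(T-1)$. We have $r_0\ne0$ and $r_{-1}=0$, and $|\omega_j|>|\omega_0|$ for all other $j$. Hence there is $P_0\ge4$ such that
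$$\sum_{j\ne0}|r_j||\omega_j|^{-P-1}\le\tfrac12|r_0||\omega_0|^{-P-1}\qquad\text{for all }P\ge P_0.\tag{6}$$

Write $\kappa(u)=\sum_n\kappa_nu^n$ near zero. Integrate $\kappa(w)/(w^P(w-u))$ around centered squares of half-side $2\pi k$. For large integers $k$, we have $|e^w+T-1|\ge1$ on these squares, so the integrals tend to zero. The residue theorem gives
$$\kappa(u)-\sum_{n<P}\kappa_nu^n=-u^P\sum_j\frac{r_j\,\omega_j^{-P-1}}{1-u/\omega_j}.\tag{7}$$
The series converges locally uniformly away from the poles.

**The Taylor coefficients.** We claim that
$$|\kappa_n|\ge c|\omega_0|^{-n}\qquad\text{for all }n\ge1.\tag{8}$$
For $n\ge P_0$, this follows from (6) and (7) with $P=n$. It remains to show that no $\kappa_n$ with $n\ge1$ vanishes.

Let $b_n$ be the real Taylor coefficients of $1/(e^u+T-1)$, with $b_{-1}=0$. Then $\kappa_n=b_{n-2}-\bar\zeta_Tb_{n-1}$, which vanishes only if $b_{n-2}=b_{n-1}=0$. Since $b_0\ne0$, we have $\kappa_1\ne0$.

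The function $p=(T-1)/(e^u+T-1)$ satisfies $p^{(n)}=Q_n(p)$, where $Q_0(p)=p$ and $Q_{n+1}=p(p-1)Q_n'$. By induction and Rolle's theorem, $Q_n$ has degree $n+1$ and has $n+1$ simple roots in $[0,1]$. So $Q_n$ and $Q_{n+1}$ cannot both vanish at $p(0)\in(0,1)$. This proves (8).

**Low moments.** The function $F$ is holomorphic and bounded by $C$ on $|s|\le1/B$. We will take $S\ge1/B$. By Fact 2, there is $s_0\le\min\{1,1/B\}$, depending only on $\eta$ and $B$, such that $|F|\le C\varepsilon^{1-\eta}$ on the disc $|s|\le s_0$.

The Taylor coefficients of $F$ are $\kappa_nM_n$, where $M_n:=J[t^n]$ and $M_0=0$. Cauchy's estimate and (8) give
$$|\kappa_nM_n|\le C\varepsilon^{1-\eta}s_0^{-n},\qquad|M_n|\le C\varepsilon^{1-\eta}(|\omega_0|/s_0)^n.\tag{9}$$

**The remainder.** Choose
$$a=\frac{\eta}{\log(|\omega_0|/(s_0\rho))},\qquad P=P_0+\lceil a\log(1/\varepsilon)\rceil,\qquad S=\max\{e^{1/a},1/B\}.$$
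The constants below do not depend on $P$. Put $\tilde F(s)=s^{-P}\big(F(s)-\sum_{n<P}\kappa_nM_ns^n\big)$. Then
$$|\tilde F(s)|\le CP\varepsilon^{1-\eta}s_0^{-P}\qquad\text{for all real }s.\tag{10}$$
We check this in three ranges.

- For $s_0\le|s|\le S$, use (5) and (9).
- For $|s|\ge S$, use (9) together with $|F(s)|\le Cs^2$ and $S^{2-P}\le\varepsilon$.
- For $|s|\le s_0$, the bound holds on the circle $|s|=s_0$, and hence inside by the maximum principle.

**The dominant pole.** Let $G(w):=J[t^P/(1-wt)]$. For $w\in\mathcal S$ and real $t$, we have $|1-wt|\ge\sin\theta_T\max\{1,|wt|\}$. So $G$ is holomorphic near $\mathcal S$, and $G_*:=\sup_{\mathcal S}|G|$ is finite.

By Fact 1, $G_*$ equals the supremum over the two lines that bound $\mathcal S$. Since $G(\bar w)=\overline{G(w)}$, it follows that $G_*=\sup_{s\in\mathbb R}|G(s/\omega_0)|$.

Applying $J$ to (7) with $u=st$ gives
$$\tilde F(s)=-\sum_jr_j\,\omega_j^{-P-1}G(s/\omega_j).$$
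Every point $s/\omega_j$ lies in $\mathcal S$. By (6), therefore, $\sup_{\mathbb R}|\tilde F|\ge\frac12|r_0||\omega_0|^{-P-1}G_*$. With (10), this yields $G_*\le CP\varepsilon^{1-\eta}(|\omega_0|/s_0)^P$.

Finally,
$$K(\zeta)=\sum_{n<P}M_n\zeta^{-n-1}+\zeta^{-P-1}G(1/\zeta).$$
For $\zeta\in\mathcal S$ with $|\zeta|\ge\rho$, the modulus is at most $CP\varepsilon^{1-\eta}(|\omega_0|/(s_0\rho))^P\le C\varepsilon^{1-3\eta}$. ∎

**Lemma 3 (Propagation).** *For every $\eta\in(0,1)$ and every compact $\Gamma\subset\mathbb C\setminus[-B,B]$, there are $S,C$ such that (5) implies $|K(\zeta)|\le C\varepsilon^{h(\zeta)-\eta}$ on $\Gamma$.*

*Proof.* Lemma 2 handles $\Gamma\cap\mathcal S$. By symmetry, it suffices to treat $\Gamma\cap D$. Choose $\rho_1>0$ with $\rho_1\le\eta|\zeta|\cos\theta_T$ on $\Gamma$, and set
$$\tilde h(\zeta)=h(\zeta)-\eta-\frac{\operatorname{Re}(\rho_1/\zeta)}{\cos\theta_T}.$$
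This function is harmonic and at most $1$ on $D$. It is at least $h-2\eta$ on $\Gamma\cap D$, and it is negative where $|\zeta|\le\rho_1$. Since $h$ vanishes continuously on $(0,B]$, there is $\rho>0$ such that $\tilde h\le0$ within distance $\rho$ of the slit. Take $\rho<\min\{1,\operatorname{dist}(\Gamma,[-B,B])\}$, and take $S$ from Lemma 2.

On $D_\rho=\{\zeta\in D:\operatorname{dist}(\zeta,[0,B])>\rho\}$, we have $|K|\le\rho^{-2}$. So the function
$$\log|K|+(1-\eta)\,\tilde h\,\log(1/\varepsilon)$$
is subharmonic and bounded above there. It is at most $C$ on the boundary rays by Lemma 2. It is at most $C$ on the rest of $\partial D_\rho$ because $\tilde h\le0$. Fact 1 gives $|K|\le C\varepsilon^{(1-\eta)\tilde h}\le C\varepsilon^{h-3\eta}$ on $\Gamma\cap D$. ∎

### A.4 Plane Waves

For a sequence $X$ of length $\ell$, define $\Lambda_X(z)=\log\big(\ell^{-1}\sum_te^{\langle x_t,z\rangle}\big)$. Then $\nabla\Lambda_X(z)=X\,\mathrm{softmax}(X^\top z)$.

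**Lemma 4 (Plane-Wave Decomposition).** *Fix a compact set $\mathcal K\subset\mathcal U$ and an integer $k\ge1$. Let $0<\delta\le1/5$, and let $X$ have length at most $L$ and tokens of norm at most $1/2$. There are functions $p_e$, indexed by $e\in\mathbb S^{d-1}$ and holomorphic on $\mathcal U$, such that $\psi(z)=\int p_e(\langle e,z\rangle)\,de$ satisfies*
$$\sup_{\|z\|\le B}\|\nabla\psi(z)-\nabla\Lambda_X(z)\|\le C\delta^{2k},\qquad\sup_{\mathcal K}|p_e|\le C\delta^{-d-1}.$$
*The constant $C$ does not depend on $X$, $e$ or $\delta$.*

*Proof.* Write $z\cdot z=\sum_iz_i^2$, and define
$$\chi(u)=\Big(1-\frac{u^k}{(1+u)^k}\Big)^{d+1},\qquad\psi(z)=\Lambda_X(z)\,\chi(\delta^2z\cdot z).$$
Since $\chi(u)=1+O(u^k)$ near zero, the gradient estimate holds. Also, $\chi$ is $(1+u)^{-d-1}$ times a polynomial in $(1+u)^{-1}$.

**The strip.** Let $b<\pi$ and $\|\operatorname{Im}z\|\le b$. Every $e^{\langle x_t,z\rangle}$ has argument at most $b/2$ in absolute value. Hence
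$$\operatorname{Re}\sum_te^{\langle x_t,z\rangle}\ge\cos(b/2)\sum_t|e^{\langle x_t,z\rangle}|.$$
So $\Lambda_X$ is holomorphic on this tube, with a gradient bound that does not depend on the length. Moreover, $|1+\delta^2z\cdot z|\ge\frac12+\delta^2\|\operatorname{Re}z\|^2$. It follows that
$$|\psi(z)|\le C(1+\|\operatorname{Re}z\|)(1+\delta^2\|\operatorname{Re}z\|^2)^{-d-1}.\tag{11}$$
Shifting the contour in the Fourier integral gives $|\hat\psi(\omega)|\le C\delta^{-d-1}e^{-b\|\omega\|}$. Fourier inversion in polar coordinates now gives the decomposition, with
$$p_e(t)=(2\pi)^{-d}\int_0^\infty\hat\psi(re)\,e^{irt}\,r^{d-1}\,dr.$$
This function is holomorphic on $|\operatorname{Im}t|<\pi$ and is $O(\delta^{-d-1})$ on each smaller strip. The proof is complete if $L=\infty$.

**The sectors.** Let $L<\infty$, and let $w$ range over a compact subset of $\{|\arg w|<\theta_L\}$. For real $z$, Lemma 1 shows that $\Lambda_X(wz)$ continues holomorphically from $w>0$ to this sector. It also shows that the complex softmax weights are uniformly bounded.

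Each $z$-derivative of $\Lambda_X(wz)$ of positive order is a polynomial in $w$, the tokens and these weights, so it is bounded. We also have $|1+\delta^2w^2\|z\|^2|\ge c(1+\delta^2\|z\|^2)$. Therefore $\psi_w(z):=\psi(wz)$ and its derivatives up to order $d+1$ obey the bound (11) on $\mathbb R^d$. This gives $|\hat\psi_w(\omega)|\le C\delta^{-d-1}(1+\|\omega\|)^{-d-1}$. Thus
$$(2\pi)^{-d}\int_0^\infty\hat\psi_w(re)\,e^{\pm ir}\,r^{d-1}\,dr$$
is holomorphic in $w$ and is $O(\delta^{-d-1})$. For $w>0$, a change of variables shows that it equals $p_e(\pm w)$. Each sector meets the strip in a connected set, so this extends $p_e$ to $\mathcal U$ with the stated bound. ∎

### A.5 Proof of Theorem 1, Upper Bound

**Proposition 3 (Local Form).** *For every $\eta$, there is a cube $Q\subset\mathbb R^{d\times T}$ such that each $g\in\mathcal F(1)$ with $\|g\|_{C^2(Q)}\le\varepsilon\le1$ satisfies $\|g\|_{\le L}\le C\varepsilon^{\alpha-\eta}$.*

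*Proof.* Since $\|g\|_{\le L}\le1/2$, we may assume that $\varepsilon$ is small. By pairing the output with a unit vector, we may also assume that it is scalar, with value vectors satisfying $\sum_j\|v_j\|\le1$.

Fix a test sequence $X$ with last token $q$. Put $\bar z_j=A_jq+z_j$, so that $\|\bar z_j\|\le B$, and define
$$\mathcal J[\psi]:=\sum_j\langle v_j,\nabla\psi(\bar z_j)\rangle.$$
Then $g(X')=\mathcal J[\Lambda_{X'}]$ for every sequence $X'$ that ends in $q$.

For a unit vector $e$, the functional $J_e[p]:=\mathcal J[p(\langle e,\cdot\rangle)]$ has the form studied in Section A.3. Its measure has mass $\langle v_j,e\rangle$ at $\langle e,\bar z_j\rangle$. Let $F_e$ and $K_e$ be the corresponding functions.

**Reading $F_e$ at length $T$.** For $y\in\mathbb R^{T-1}$, let $E=1+\sum_{i<T}e^{y_it}$ and
$$\Phi(y):=g(q+y_1e,\dots,q+y_{T-1}e,\,q)=\sum_j\langle v_j,q\rangle+J_e[\log E].$$
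At $y=(s,0,\dots,0)$, we have $E=e^{st}+T-1$ and
$$\partial_2\log E=\frac tE,\qquad\partial_2^2\log E=\frac{t^2}E-\frac{t^2}{E^2},\qquad\partial_1\partial_2\log E=-\frac{t^2}E+\frac{(T-1)t^2}{E^2}.$$
Because $T\ge3$, it follows that at this point
$$F_e(s)=\frac{s^2}{T-2}\big[(T-1)\partial_2^2\Phi+\partial_1\partial_2\Phi\big]-\bar\zeta_T\,s\,\partial_2\Phi.$$
With $Q=[-S-1,S+1]^{d\times T}$, we obtain $|F_e|\le C\varepsilon$ on $[-S,S]$, uniformly in $e$ and $q$. The value of $S$ is chosen next.

**The contour.** Take $b<\pi$, $\theta<\theta_L$ and $r>B$, and let
$$\mathcal K=\big(\{|\operatorname{Im}\zeta|\le b\}\cup\{\angle\zeta\le\theta\}\big)\cap\{|\zeta|\le r\}.$$
Omit the sectors if $L=\infty$. The boundary $\Gamma$ of $\mathcal K$ is a Jordan curve in $\mathcal U$ that surrounds $[-B,B]$.

Take $r$ large, and then $b$ and $\theta$ close to their upper limits. By (4) and continuity, $h\ge\alpha-\eta$ on $\Gamma$. Take $S$ from Lemma 3, so that $|K_e|\le C\varepsilon^{\alpha-2\eta}$ on $\Gamma$.

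Apply Lemma 4 with $\delta=\varepsilon^\eta/5$ and $k=\lceil1/\eta\rceil$. By Cauchy's formula,
$$g(X)=\mathcal J[\psi]+O(\varepsilon)=\int_{\mathbb S^{d-1}}\frac1{2\pi i}\oint_\Gamma p_e(\zeta)K_e(\zeta)\,d\zeta\,de+O(\varepsilon).$$
Hence $|g(X)|\le C\varepsilon^{\alpha-(d+3)\eta}$. ∎

Lemma 5, applied to $\mu$, turns $\|g\|_\mu\le\varepsilon$ into $\|g\|_{C^2(Q)}\le C\varepsilon^{1-\eta}$. Together with Proposition 3, this proves item 1 of Theorem 1. ∎

### A.6 Proof of Theorem 1, Lower Bound

It suffices to treat small $\varepsilon$. Let $y$ be the first row of $X$, and put
$$a_y(\zeta)=\frac{\sum_ty_te^{y_t\zeta}}{\sum_te^{y_t\zeta}}.$$
For $t\in[-B,B]$, consider a head with $V=e_1e_1^\top$. In the fixed-query model, take $z=te_1$. In the self-attention model, take $A=2te_1e_1^\top$. Both choices satisfy Assumption 1. The first output coordinate is $a_y(s_Xt)$, where $s_X=1$ or $s_X=2y_\ell$, respectively.

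**The test sequence.** Let $X^*$ consist of $n_-$ copies of $-e_1/2$ followed by $n_+\ge1$ copies of $e_1/2$. Then $s_{X^*}=1$. The poles of $a_y$ are $\zeta^*+2\pi i\mathbb Z$, each with residue one, where $\zeta^*=\log(n_-/n_+)+i\pi$.

For finite $L$, take $(n_-,n_+)=(L-1,1)$. Then $h(\zeta^*)=\alpha<1$ by Proposition 1. For $L=\infty$, choose the ratio so that $h(\zeta^*)<\min\{1,\alpha+\eta\}$. Now choose $\theta<\theta_T$ so that no pole has angle $\theta$, and so that $b:=\theta/\theta_T$ satisfies
$$h(\zeta^*)/b<\min\{1,\alpha+2\eta\}.\tag{12}$$
By (4), $\zeta^*$ lies inside the sector $|\arg\zeta|<\theta$.

**The layer.** For $\tau>0$, define
$$\Psi(\zeta)=\frac{e^{-\tau H(\zeta)}}{(1+\zeta)^2},\qquad g_\tau(X)=\frac1\pi\int_0^B\operatorname{Im}\Psi(t+i0)\;a_y(s_Xt)\,dt.$$
This is a mixture of heads of total weight at most one.

Apply the residue theorem in the sector $|\arg\zeta|<\theta$, slit along $(0,B]$. The two sides of the slit contribute $g_\tau(X)$, because $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. On the rays, (4) gives $|\Psi(\zeta)|\le e^{-b\tau}/(1+|\zeta|^2)$. In both cases below, $a_y$ is bounded near zero and near infinity in the sector, so the connecting arcs contribute nothing in the limit.

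If $X$ has length $T$, Lemma 1 shows that there are no poles and that $|a_y|\le C\|X\|_F$ in the sector. Hence
$$\|g_\tau\|_\mu\le Ce^{-b\tau}.\tag{13}$$
For $X^*$, the sector contains finitely many poles $w_j$, including $\zeta^*$. Hence
$$g_\tau(X^*)=\sum_j\frac{e^{-\tau H(w_j)}}{(1+w_j)^2}+O(e^{-b\tau}).$$

Let $h_*=\min_jh(w_j)\le h(\zeta^*)<b$. The terms with $h(w_j)=h_*$ sum to $e^{-h_*\tau}$ times a trigonometric sum in $\tau$. Its coefficients are nonzero, and its frequencies are distinct because $H$ is injective. Its mean square over every interval of a sufficiently large fixed length $C$ is therefore bounded below. All other terms are exponentially smaller.

Put $\tau_0=b^{-1}\log(1/\varepsilon)$. For some $\tau\in[\tau_0,\tau_0+C]$, we obtain
$$\|g_\tau\|_\mu\le C\varepsilon,\qquad|g_\tau(X^*)|\ge c\varepsilon^{h_*/b}.$$

**Finitely many heads.** Split $[0,B]$ into $O(\varepsilon^{-\eta})$ intervals of length at most $\varepsilon^\eta$, and let $k=\lceil1/\eta\rceil$. On each interval, apply Carathéodory's theorem to the vectors $\pm(1,t,\dots,t^{k-1})$. This replaces the mixing measure by at most $k+1$ atoms, with the same moments of order below $k$ and no larger total variation.

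The $k$th derivative of $a_y(s_Xt)$ in $t$ is bounded by a polynomial in $\|X\|_F$. By Taylor's theorem, the replacement changes $g_\tau$ by $O(\varepsilon)$, both in $L^2(\mu)$ and at $X^*$. By (12), the value at $X^*$ remains at least $c\varepsilon^{\alpha+2\eta}$ in modulus. Dividing the layer by a constant completes the proof. ∎

### A.7 Proof of Proposition 2

Use the heads of Section A.6 with $t=B,-B,0$ and weights $1,1,-2$. For one or two tokens, $a_y(s)+a_y(-s)=2a_y(0)$ for all real $s$, so the layer vanishes. On the sequence $(-e_1/2,-e_1/2,e_1/2)$, its value is
$$\frac{2+4\cosh B}{5+4\cosh B}-\frac23>0.$$
A small multiple of this layer and its negative are two teachers that generate the same training distribution. ∎

## B STATISTICAL BOUNDS

### B.1 Proof of Theorem 2, Upper Bound

We may assume that $N$ is large. Let $g=\hat f-f^*$ and $n=dT$, and let $\hat\Theta$ be the total value norm of $\hat f$. The definition of $\Delta$ gives
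$$\tfrac12\|g\|_N^2+\lambda\hat\Theta\le\langle\xi,g\rangle_N+\lambda\gamma+\Delta.\tag{14}$$

**Error on the sample.** By the moment assumption, all inputs lie in $[-N^\eta,N^\eta]^n$ with probability at least $1-C/N$. Partition this cube into cells of side comparable to $N^{-2\eta}$. Let $\mathcal V$ be the space of piecewise polynomials of degree below $k$ on these cells, where $\eta(k-1)\ge2$. Its dimension is at most $CN^{3n\eta}$. By (15) below, $g$ is uniformly within $C(\hat\Theta+\gamma)N^{-2}$ of $\mathcal V$ on the cube.

Let $\Pi$ be the orthogonal projection onto the sample values of $\mathcal V$. Conditionally on the inputs, chi-square tail bounds give $\|\Pi\xi\|_N^2\le CN^{3n\eta-1}$ and $\|\xi\|_N\le C$ with probability at least $1-C/N$. On this event,
$$\langle\xi,g\rangle_N\le\|\Pi\xi\|_N\|g\|_N+C(\hat\Theta+\gamma)N^{-2}\le\tfrac14\|g\|_N^2+CN^{3n\eta-1}+\tfrac\lambda2(\hat\Theta+\gamma).$$
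Substituting into (14) gives
$$N\|g\|_N^2+\hat\Theta+\gamma\le M:=C(N^{3n\eta}+N\Delta),$$
where we take $C\ge1$. Hence $g/M\in\mathcal F(1)$ and $\|g/M\|_N\le N^{-1/2}$.

**Transfer.** Take the cube $Q$ of Proposition 3, partitioned as in Lemma 5 with $\varepsilon=N^{-1/2}$. There are at most $C\sqrt N$ cells, each of $\mu$-mass at least $c/\sqrt N$. By Chernoff's bound, with probability at least $1-C/N$, each cell receives at least half its expected number of inputs.

Lemma 5 therefore applies to the empirical measure. Together with Proposition 3, it gives $\|g\|_{\le L}\le CMN^{-\alpha/2+\eta}$. None of the events used depends on $\hat f$, so the bound holds for all layers at once.

**Stationary points.** This step is the polar argument of Tadipatri et al. (2025). Stationarity under a common rescaling of the value matrices gives $\langle Y-\hat f,\hat f\rangle_N=\lambda\hat\Theta$. The definition of the polar gives $\langle Y-\hat f,f^*\rangle_N\le\lambda\Omega^\circ\Theta^*$, where $\Theta^*\le\gamma$ is the teacher's total value norm. By convexity,
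$$\tfrac12\|Y-f^*\|_N^2\ge\tfrac12\|Y-\hat f\|_N^2+\lambda\hat\Theta-\lambda\Omega^\circ\Theta^*.$$
Thus $\Delta\le\lambda\gamma[\Omega^\circ-1]_+$. ∎

### B.2 Proof of Theorem 2, Lower Bound

Take the layer $g$ from Section A.6 with $\varepsilon=\min\{1,\sigma/(2\gamma\sqrt N)\}$. The sample laws under the teachers $\pm\gamma g$ have Kullback–Leibler divergence $2N\gamma^2\|g\|_\mu^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

An estimate with error below $\gamma\|g(X^*)\|$ at $X^*$ identifies the sign of the teacher. Every estimator therefore fails to reach this accuracy with probability at least $1/4$ for one of the two teachers. Finally, $\|g(X^*)\|\ge cN^{-\alpha/2-\eta}$. ∎

## C APPLICATIONS

**Proof of Corollary 1.** Let $\rho\ge1$. In the variable $X/\rho$, a head $(V,A,z)$ becomes $(\rho V,\rho^2A,\rho z)$.

For item 1, choose $\rho$ so that all test tokens have norm at most $\rho/2$. The rescaled problem satisfies our assumptions with $(B,\gamma,\lambda_0)$ replaced by $(2\rho^2B,\rho\gamma,\lambda_0/\rho)$, and $\Delta$ is unchanged. Apply Theorem 2 and the bound $\alpha\ge\theta_L/\theta_T$.

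For item 2, choose $\rho$ so large that $\rho B\ge2|\zeta_L|$ and $\alpha(T,L,\rho B)\le\theta_L/\theta_T+\eta$. Apply Section A.6 to the law of $X/\rho$, with logit range $\rho B$. In the original variable, this gives a layer $g\in\mathcal F(1)$ with logit range $B$ such that
$$\|g\|_\mu\le\varepsilon,\qquad\|g(\rho X^*)\|\ge c\varepsilon^{\theta_L/\theta_T+3\eta}.$$
The sequence $X^*$ has length exactly $L$. By Lemma 5 at length $L$, the Gaussian $L^2$ norm of $g$ at that length is at least $c\|g(\rho X^*)\|^{1/(1-\eta)}$. The two-point argument of Section B.2 now applies to either loss. ∎

**Proof of Corollary 2.** Take $L=\infty$ in Theorem 2 and solve both bounds for $N$. The size of the exponent is given by item 3 of Proposition 1. ∎

## D PRELIMINARIES

We use two standard results from potential theory (Ransford, 1995).

**Fact 1 (Extended Maximum Principle).** *Let $u$ be subharmonic and bounded above on a plane domain whose boundary contains an arc. If $\limsup u\le C$ at every finite boundary point, then $u\le C$ on the domain.*

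**Fact 2 (Two-Constants Theorem for a Disc).** *Let $F$ be holomorphic near a closed disc centered at zero. Suppose $|F|\le C_0$ on the disc and $|F|\le\varepsilon\le1$ on its real diameter. For each $\eta\in(0,1)$, we have $|F|\le\max\{1,C_0\}\,\varepsilon^{1-\eta}$ on a concentric disc whose relative radius depends only on $\eta$.*

Fact 2 holds because, in each half-disc, the harmonic measure of the diameter tends to one at the origin.

Next, the logits are quadratic polynomials in $X$ with bounded coefficients, and softmax has bounded derivatives of every order. At any fixed length, each partial derivative of order $k$ of a layer therefore satisfies
$$\|\partial^kg(X)\|\le C_k\,\Theta\,(1+\|X\|_F)^{k+1}.\tag{15}$$

**Lemma 5 (From Mean Square to Pointwise Bounds).** *Fix a length $\ell$, a cube $Q\subset\mathbb R^n$ with $n=d\ell$, and $\eta\in(0,1)$. For $\varepsilon\in(0,1]$, partition $Q$ into $\lceil\varepsilon^{-\eta/(n+2)}\rceil^n$ equal cells of side $\delta$. Suppose a measure $\nu$ gives mass at least $c\delta^n$ to every cell. Then every $g\in\mathcal F(1)$ with $\|g\|_{L^2(\nu)}\le\varepsilon$ satisfies $\|g\|_{C^2(Q)}\le C\varepsilon^{1-\eta}$.*

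*Proof.* Treat each output coordinate separately. By (15), we may assume that $\varepsilon$ is small. Every cell contains a point where $|g|\le C\varepsilon\delta^{-n/2}$.

Fix $k\ge3$ and $X\in Q$. Take a cubical block of $n_0^n$ cells that contains $X$, and let $p$ be the Taylor polynomial of $g$ at $X$ of degree below $k$. By (15), $|g-p|\le C\delta^k$ on the block.

By equivalence of norms on polynomials, $\|\nabla p\|_\infty\le C_{k,n}\|p\|_\infty/(n_0\delta)$ on the block. For a large fixed $n_0$, the oscillation of $p$ on each cell is therefore at most $\|p\|_\infty/2$. It follows that $\|p\|_\infty\le C(\varepsilon\delta^{-n/2}+\delta^k)$.

The derivatives of $g$ at $X$ of order at most two equal those of $p$. They are thus at most $C\delta^{-2}(\varepsilon\delta^{-n/2}+\delta^k)$. For $k\ge2+(n+2)/\eta$, this is at most $C\varepsilon^{1-\eta}$. ∎
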